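# Multi-Agent Task Assignment without Conflict Resolution: Wait-Free Algorithms and Limits for Submodular Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed greedy algorithm of Qu, Brown and Li assigns agents to tasks with submodular utilities and has efficiency ratio $1/(1+\kappa)$, where $\kappa$ is the curvature. It assumes that the agents competing for a task can elect one winner, which fully asynchronous agents cannot do deterministically. We study what remains possible without this step. Agents communicate through read/write registers shared with their neighbors, run at arbitrary speeds, and never wait for one another. Efficiency is measured against the optimum for the agents that take part.

Our main result is a deterministic algorithm whose efficiency ratio is at least an absolute constant, independent of the curvature, the number of agents and the degrees of the network. It requires known degree bounds, a known lower bound on the nonzero single-agent utilities, and unrestricted local computation. The constant we obtain is very small.

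We also prove that removing conflict resolution has an unavoidable cost. No deterministic algorithm guarantees $1/(1+\kappa)$ when $\kappa\ge 4/5$, or more than $(3-\sqrt5)/2\approx0.382$ when $\kappa=1$. In contrast, one private random draw per agent gives $1-\kappa/2-\varepsilon$ in expectation, provided the schedule is independent of the draws.

## 1 Introduction

In multi-agent task assignment, every agent picks one task from its admissible set. The utility of a task is a submodular function of the agents that pick it, and the goal is to maximize the total utility. Satellite observation, sensor coverage and weapon-target assignment all have this form. Qu, Brown and Li [22] showed that a greedy rule using only local information achieves $1/(1+\kappa)$ of the optimum, even when agents are active at different time steps.

Their algorithm retains one synchronous step. Agents that preselect the same task must identify one another and elect exactly one winner, and [22, Remark 1] singles out this step as the source of the guarantee. Suppose instead that an agent can be delayed arbitrarily between reading its neighbors' states and announcing its own. Then no deterministic procedure can hold such an election without waiting for the slow agents [14]. This raises a basic question: *how well can agents coordinate if they can neither resolve conflicts nor wait?*

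The obvious deterministic rules deteriorate as the network grows. If each agent picks the task it values most, all of them may pick the same one. If each agent avoids the tentative choices of the others, then a few undecided agents can displace many others in turn, and afterwards abandon the tasks they appeared to cover.

We prove three results for the wait-free model of Section 2.1.

1. **A constant efficiency ratio needs neither conflict resolution nor randomness** (Theorem 2). A deterministic algorithm with local information and local communication obtains a constant fraction of the optimum for all nondecreasing submodular utilities. The agents must know degree bounds and a lower bound on the nonzero single-agent utilities.
2. **Without randomness, the guarantee of [22] does need conflict resolution** (Theorem 3). For $\kappa=1$ no deterministic algorithm exceeds $(3-\sqrt5)/2$, even with three admissible tasks per agent and complete communication.
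3. **Private randomness can replace conflict resolution** (Theorem 1). Against a schedule that is independent of the random draws, a simple algorithm achieves $1-\kappa/2-\varepsilon$. For $0<\kappa<1$ and small $\varepsilon$ this exceeds $1/(1+\kappa)$. For every $\kappa>0$ and small $\varepsilon$ it exceeds the ratio of every deterministic algorithm.

The first result is the main one, and it is a possibility theorem. Its constant is $10^{-9}$, and we prove only that its running time is finite. We do not determine the optimal deterministic constant.

### *1.1 Related Work*

The greedy bounds $1/2$ and $1/(1+\kappa)$ are due to [12] and [9]. For agents arriving one at a time, $1/2$ cannot be improved in polynomial time unless NP = RP [16]. The ratio $1-\kappa/2$ appears in [17] for sequential best responses in resource allocation games. Higher ratios are available centrally [7,24] and through consensus iterations on the multilinear extension [23]. When agents decide without seeing some of the others, the greedy guarantee degrades with the information graph [13,25]. Recent work treats delayed feedback in repeated play [26] and bidding over time-varying networks [18]. We know of no earlier deterministic wait-free algorithm with a constant efficiency ratio for this problem.

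Wait-free computation has been studied mainly for exact specifications, such as renaming [3] and set agreement [15], and through general solvability criteria [15,27]. We borrow several of its ideas:

- voting on a shared counter [2];
- the principle that one process can obstruct only one agreement at a time [6];
- leaving room for choices of higher priority [3].

Lemma 7 is a version of the known impossibility of weak symmetry breaking [8], proved by the signed counting method of [4,5] together with Ramsey's theorem. On the optimization side, we use the modular decomposition of [24], the polymatroid rank function of [10], and a smoothing in the spirit of non-oblivious local search [11]. The use of Ramsey's theorem to neutralize identifiers goes back at least to [21]. For the welfare formulation and the registers model, see also [19] and [20].

## 2 Problem Formulation and Preliminaries

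### *2.1 Problem Formulation*

Let $\mathcal A$ be a finite set of agents with distinct identifiers, and let $\mathcal T$ be a finite set of tasks. Agent $a$ has a nonempty admissible set $\mathcal T_a\subset\mathcal T$, and we put $\mathcal A_\tau=\{a:\tau\in\mathcal T_a\}$. Task $\tau$ has a utility $U_\tau:2^{\mathcal A_\tau}\to\mathbb R$. An assignment $\Pi$ that places the set $A_\tau(\Pi)$ on task $\tau$ has utility
$$U(\Pi)=\sum_\tau U_\tau(A_\tau(\Pi)).$$
For $P\subset\mathcal A$, let $\mathrm{OPT}(P)$ be the largest utility obtainable by giving each agent of $P$ one admissible task.

**Assumption 1** *Agents have the following information and communication.*

- ***Local information:*** *Agent $a$ knows $U_\tau$ for $\tau\in\mathcal T_a$. It also knows common bounds $d\ge\max_b|\mathcal T_b|$ and $\Delta\ge\max_\tau|\mathcal A_\tau|$. Local computation is exact and unrestricted.*
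- ***Local communication:*** *Each task $\tau$ has a board with one unbounded register for each agent of $\mathcal A_\tau$. In one step, an agent either posts (appends) to its own register on one of its boards, or scans one of its boards.*

Thus two agents communicate only if they share an admissible task, as in [22]. A scan is instantaneous. This is only a convenience, because scans can be implemented without waiting from ordinary reads and writes [1].

An *execution* is an arbitrary interleaving of the agents' steps. An agent finishes by irrevocably selecting a task. An algorithm is *wait-free* if no agent can take infinitely many steps without finishing, whatever the other agents do.

A wait-free agent cannot distinguish a late agent from an absent one, so we compare with the optimum for the agents present. An algorithm has *efficiency ratio* $\rho$ if
$$U(\Pi)\ge\rho\,\mathrm{OPT}(P)$$
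for every $P\subset\mathcal A$ and every execution in which exactly the agents of $P$ take part and all of them finish. The guarantee of [22] holds in this form, and $P=\mathcal A$ gives the usual definition. For randomized algorithms we take the expected utility, with $P$ and the interleaving independent of the random draws.

### *2.2 Submodular Utility Function*

**Assumption 2** *Each $U_\tau$ is nondecreasing and submodular, and $U_\tau(\emptyset)=0$.*

The curvature is the least $\kappa\in[0,1]$ such that
$$\ell_{a\tau}:=U_\tau(\mathcal A_\tau)-U_\tau(\mathcal A_\tau\setminus\{a\})\ge(1-\kappa)U_\tau(\{a\})\quad\text{for all }\tau\text{ and }a\in\mathcal A_\tau .$$
Let $v_a=\max_{\tau\in\mathcal T_a}U_\tau(\{a\})$. Sending every agent to its most valuable task shows that
$$\sum_{a\in P}v_a\le\Delta\,\mathrm{OPT}(P).\tag{1}$$

Given numbers $q_{a\tau}\in[0,1]$, let $F_\tau(q)$ be the expected value of $U_\tau$ on a random set containing each $a$ independently with probability $q_{a\tau}$. Put $F=\sum_\tau F_\tau$. The derivative $\partial_aF_\tau$ with respect to $q_{a\tau}$ lies in $[0,v_a]$. It does not depend on $q_{a\tau}$ and is nonincreasing in the other coordinates. If an assignment $O$ sends each $a\in P$ to $o(a)$, then monotonicity and submodularity give
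$$U(O)\le F(q)+\sum_{a\in P}\partial_aF_{o(a)}(q).\tag{2}$$

### *2.3 Fractional Greedy Algorithm*

Conflicts do little harm when an agent commits only a small fraction of itself at a time. In Algorithm 1, the number $z_{a\tau}$ records the utility that $a$ can safely credit to itself on $\tau$.

**Algorithm 1** Fractional Greedy Algorithm with parameter $\varepsilon>0$, for agent $a$

1. Start with $q_{a\tau}=z_{a\tau}=0$ for all $\tau\in\mathcal T_a$, and set $K=\lceil d\Delta/\varepsilon\rceil$.
2. Repeat $K$ times:
   - Scan the boards of $\mathcal T_a$ one by one. Let $\tau$ have the largest observed $\partial_aF_\tau(q)$.
   - Increase $q_{a\tau}$ by $1/K$ and post it.
   - Scan board $\tau$ again and add $\partial_aF_\tau(q)/K$ to $z_{a\tau}$.
3. Set $w_a=\sum_\tau z_{a\tau}$.

We write $w(Q)=\sum_{a\in Q}w_a$.

**Lemma 1** *Suppose that exactly the agents of $P$ run Algorithm 1 and all complete it. Let $q$ be the final vector.*

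*(a) For $C\subset P\cap\mathcal A_\tau$ we have $\sum_{a\in C}z_{a\tau}\le F_\tau(q^C)$, where $q^C$ keeps only the coordinates of $C$. In particular, $w(P)\le F(q)$.*

*(b) Both $F(q)$ and $\sum_{a\in P}\max_{\tau\in\mathcal T_a}\partial_aF_\tau(q)$ are at most $w(P)+\varepsilon\,\mathrm{OPT}(P)$.*

**Proof** (a) A post by $a\in C$ raises $F_\tau(q^C)$ by $1/K$ times the current value of $\partial_aF_\tau(q^C)$. This is at least the amount then added to $z_{a\tau}$, because the second scan sees a larger vector.

(b) Let $s_i$ and $s_i'$ be the values that $a$ observes on its chosen board before and after its $i$-th post. Let $\bar s_a$ be the average of the $s_i$. Derivatives only decrease over time. Hence the $i$-th post raises $F$ by at most $s_i/K$, and $s_i$ is at least the final value of $\max_\tau\partial_aF_\tau$. Both quantities in (b) are therefore at most $\sum_a\bar s_a$.

On a fixed board, the differences $s_i-s_i'$ are decreases of $\partial_aF_\tau$ over disjoint time intervals, so they sum to at most $v_a$. Thus $\bar s_a\le w_a+dv_a/K$, and (1) completes the proof. □

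**Theorem 1** *Under Assumptions 1 and 2, let each agent run Algorithm 1 on the utilities $U_\tau(A)+\sum_{a\in A}\ell_{a\tau}$, and then privately select task $\tau$ with probability $q_{a\tau}$. Each agent takes $O(d^2\Delta/\varepsilon)$ steps. Against schedules independent of the draws, the efficiency ratio is at least $1-\kappa/2-\varepsilon$.*

**Proof** Write $U=U^\circ+\ell$, where $\ell$ is additive with coefficients $\ell_{a\tau}$. Then $U^\circ$ satisfies Assumption 2. Let $F^\circ$ and $L$ be the extensions of $U^\circ$ and $\ell$.

The algorithm runs on $U^\circ+2\ell\le2U$. Let $O$ be optimal for $U$. Inequality (2) for $U^\circ$ and Lemma 1 give
$$U^\circ(O)-F^\circ(q)+2\ell(O)\le F^\circ(q)+2L(q)+2\varepsilon\,\mathrm{OPT}(P).$$
The expected utility is $F^\circ(q)+L(q)$. Also, $U^\circ(O)+2\ell(O)=U(O)+\ell(O)\ge(2-\kappa)\mathrm{OPT}(P)$. Rearranging proves the claim. □

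## 3 A Deterministic Wait-Free Algorithm

We now replace the final random draw by a deterministic procedure. By Lemma 1, selecting the task with the largest $z_{a\tau}$ guarantees about $1/(2d)$. The difficulty is to remove the dependence on $d$.

**Assumption 3** *The agents know a common positive lower bound on the nonzero values $U_\tau(\{a\})$. We scale the utilities so that this bound is $1$.*

### *3.1 Wait-Free Concentration Algorithm*

Each agent divides its fractional solution into many small *tokens*. It raises and lowers their heights in small moves, until one token is tall or little total height remains. A convex reward for height makes one of the two moves on every token profitable, unless other moves in progress interfere with it.

Each move is accepted or rejected by a vote, and some votes may never end. However, $k$ running agents can keep at most $k$ votes undecided forever. We will show that this is too few to interfere with all their tokens.

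**Parameters.** Set
$$\lambda=200,\qquad \xi=\frac1{40000},\qquad u=\frac1{10^6d\Delta^3},\qquad c(m)=\frac m{30}+\frac12\max\{m-3,0\}^2 .$$
Agent $a$ first runs Algorithm 1 on $U$ with $\varepsilon=1/8$. It continues only if $w_a>v_a/(8\Delta)$, in which case $w_a>1/(8\Delta)$. Its step size is $\delta_a=u/w_a$, so
$$\delta_a\le\xi/2,\qquad d\delta_a\le1,\qquad 4\Delta\delta_a\le1/(5\Delta).\tag{3}$$
Agents of larger weight take smaller steps. As a result, all moves cause comparable interference.

For each $\tau\in\mathcal T_a$, the agent creates $\lceil(q_{a\tau}+z_{a\tau}/w_a)/\delta_a\rceil$ tokens of height $\delta_a$. It *enters* board $\tau$ by posting $w_a$ and the total height $r_{a\tau}$ of these tokens. Let $y_{a\tau}$ be their current total height. The *mass* of $a$ is $m_a=\sum_\tau y_{a\tau}$, and initially it lies in $[2,3]$.

**Potential of a board.** Fix $\tau$ and omit it from the coordinates. The *state* of the board is $\sigma=(y,r)$, with zero coordinates for agents that have not entered. For a vector $n$ of nonnegative integers supported on agents that have entered, define
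$$g_\tau(n)=\min_{Y\subset\mathcal A_\tau}\Big\{U_\tau(Y)+\sum_{a\notin Y}w_an_a\Big\}.$$
Let $\mathrm{Poi}(y)$ have independent Poisson coordinates with means $y_a$, and define
$$\Phi_\tau(y)=\int_0^1\mathbb E\,g_\tau(\mathrm{Poi}(ty))\,dt,\qquad \Psi_\tau(y,r)=2\Phi_\tau(y)-\Phi_\tau(y+r).$$
The second term of $\Psi_\tau$ retains the initial tokens of agents that have since given up. It discourages the remaining agents from abandoning the utility that those agents left to them. We write $H_{ab}(\sigma)=\partial^2\Psi_\tau/\partial y_a\partial y_b$.

**Requests.** A request $e$ of agent $a$ asks to change the height of one token by $s\delta_a$, where $s\in\{+1,-1\}$. It records a unique name, the token, the sign $s$, the token's height $h$, and a price $\pi=c'(\hat m_a)$. Here $\hat m_a$ is the mass according to the agent's own records. The *gain* of $e$ is
$$\gamma_\sigma(e)=\Psi_\tau(y+s\delta_a\mathbf 1_a,r)-\Psi_\tau(y,r)+w_a\big[\lambda\big((h+s\delta_a)^2-h^2\big)-s\pi\delta_a-5\delta_a^2\big].\tag{4}$$
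For requests $e,e'$ of agents $a,b$ on the same board, possibly with $a=b$, their *interference* is
$$I_\sigma(e,e')=\delta_a\delta_b\Big(|H_{ab}(\sigma)|+\frac{\min\{w_a,w_b\}}{5\Delta}\Big).$$

**Ballots.** Any agent of the board may post a *ballot* $x$ for a request. The ballot records a state $\sigma_x$ and a set $Y_x$ of requests. Its serial number is the pair consisting of the poster's running count of ballots and its identifier, ordered lexicographically.

A ballot is *undecided* until a verdict, accept or reject, is posted for it. A request is *executed* when one of its ballots is first accepted. At that moment the height of its token and the state of the board change. A request is *open* if it is neither executed nor withdrawn by its owner.

In state $\sigma$, a ballot $x'$ *yields to* $e$ if $\sigma_{x'}=\sigma$ and $e\in Y_{x'}$. For a ballot $x$ of request $e$, let $Z(x)$ be the set of requests $e'\ne e$ such that either $e'\in Y_x$, or $e'$ has an undecided ballot that does not yield to $e$. The ballot *passes the test* in a scan if $e$ is open, $\sigma=\sigma_x$, and
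$$\gamma_\sigma(e)\ge\sum_{e'\in Z(x)}I_\sigma(e,e').\tag{5}$$

To *visit* a ballot $x$, an agent scans the board. If $x$ is undecided, the agent computes the sum $V$ of all votes on $x$ and makes the first applicable post below. An agent may vote many times.

1. If $|V|\ge\Delta$, it posts the verdict: accept if $V>0$, and reject if $V<0$.
2. If $x$ has no approval and passes the test, it posts an approval.
3. Otherwise it votes. The vote is $+1$ if $V>0$, or if $V=0$ and $x$ has an approval. In all other cases the vote is $-1$.

**Agenda.** Fix an order on the pairs (token, sign). At any moment, let $x_1,\dots,x_n$ be the undecided ballots of the board in serial order. For $i=0,\dots,n$, let $Z_i$ consist of the requests of $x_1,\dots,x_i$ together with $e_0,\dots,e_{i-1}$. Let $e_i$ be the first open request $e$ satisfying
$$\gamma_\sigma(e)\ge\sum_{e'\in Z_i}I_\sigma(e,e').\tag{6}$$
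If there is none, $e_i$ is undefined and is omitted from all sets. The defined $e_i$ form the *agenda*.

**Algorithm 2** Wait-Free Concentration Algorithm, for agent $a$

1. Run Algorithm 1 with $\varepsilon=1/8$. If $w_a\le v_a/(8\Delta)$, select any admissible task and stop.
2. Create the tokens, enter every board of $\mathcal T_a$, and prepare four empty slots. Then repeat steps 3 and 4.
3. **Requesting.** For each slot, do the following.
   - If the slot is empty, fill it with the least recently used token of positive height that is not in another slot. Post a request of sign $+1$ for that token.
   - Scan the board of the slot's request $e$. If $e$ is open and not on the agenda, post its withdrawal.
   - If that scan shows $e$ executed, or shows it withdrawn with all its ballots rejected, *close* $e$ and update the recorded height and $\hat m_a$. Then take the first applicable action:
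     - if the token has height at least $\xi$, select its task and stop (*success*);
     - if $\hat m_a\le1/10$, select any admissible task and stop;
     - if $e$ had sign $+1$, post a request of sign $-1$ for the same token;
     - otherwise, empty the slot.
4. **Helping.** For each $\tau\in\mathcal T_a$, scan the board. For each entry $e_i$ of its agenda, post a ballot with the scanned state and $Y_x=\{e_0,\dots,e_{i-1}\}$. Then visit each ballot that was undecided in this scan.

**Information and communication.** Agent $a$ accesses only the boards of $\mathcal T_a$. Everything it computes for board $\tau$ depends only on $U_\tau$, the contents of that board, its own records and the common parameters. Thus Assumption 1 is respected.

**Theorem 2** *Under Assumptions 1–3, the deterministic Algorithm 2 is wait-free, and its efficiency ratio is at least $10^{-9}$.*

**Remark 1** The bound holds for every curvature, including $\kappa=1$. It is independent of $|\mathcal A|$, $d$, $\Delta$ and the range of the utilities.

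### *3.2 Proof of Theorem 2*

We first establish the properties of the potential and of the ballots. We then prove the efficiency bound, and finally termination.

#### *3.2.1 Properties of the potential*

In this subsection we fix a task and drop its subscript.

**Lemma 2** *The function $\Phi$ is nondecreasing, its partial derivatives are nonincreasing, and*
$$\Phi(y)\le\min\Big\{U(\operatorname{supp}y),\ \tfrac12\sum_aw_ay_a\Big\}.$$
*Moreover, for $y,r\ge0$ and all agents $a,b,b'$ that have entered,*
$$\frac{\partial\Psi}{\partial y_a}\le w_a,\qquad |H_{aa}|\le w_a,\qquad \Big|\frac{\partial H_{ab}}{\partial y_{b'}}\Big|\le\min\{w_a,w_b\},\qquad \sum_ay_a|H_{ab}|\le3w_b .$$

**Proof** Put $D_ag(n)=g(n+\mathbf 1_a)-g(n)$. The definition of $g$ gives $g(0)=0$, $0\le D_ag\le w_a$ and $g(n)\le U(\operatorname{supp}n)$.

Let $Y$ and $Y'$ attain the minimum for $n+\mathbf 1_a$ and $n+\mathbf 1_b$, where $a=b$ is allowed. Use $Y\cup Y'$ for $n+\mathbf 1_a+\mathbf 1_b$, and $Y\cap Y'$ for $n$. Submodularity of $U$ then gives $D_aD_bg\le0$. Hence $D_aD_bg\in[-\min\{w_a,w_b\},0]$, and so $|D_{b'}D_aD_bg|\le\min\{w_a,w_b\}$.

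Differentiating $\mathbb E\,g(\mathrm{Poi}(ty))$ in $y_a$ replaces $g$ by $tD_ag$. This proves every claim except the last.

For the last claim, let $\beta(t)=\mathbb E\,D_bg(\mathrm{Poi}(ty))\in[0,w_b]$. Integration by parts gives
$$\sum_ay_a|\partial_a\partial_b\Phi(y)|=-\int_0^1t^2\beta'(t)\,dt=2\int_0^1t\beta(t)\,dt-\beta(1)\le w_b .$$
Apply this bound at $y$ and at $y+r\ge y$. □

The next lemma shows that passing from $U$ to $\Phi$ preserves a constant fraction of the credit earned in Algorithm 1.

**Lemma 3** *In a completed execution, let $Q$ be the set of agents that entered the board. Then $\Phi(r)\ge\mathrm e^{-1}\sum_{a\in Q}z_a$.*

**Proof** Fix $n$, and let $J(Y)=U(Y)+\sum_{a\notin Y}w_an_a$. This function is submodular, and its minimum is $g(n)$. Hence $J-g(n)$ is nonnegative and subadditive.

Let $C=\{a\in Q:D_ag(n)<w_a\}$. For $a\in C$, a minimizer $Y_a$ for $n+\mathbf 1_a$ must contain $a$, so $J(Y_a)=g(n)+D_ag(n)$. For nonempty $B\subset C$ it follows that
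$$U(B)\le J\Big(\bigcup_{a\in B}Y_a\Big)\le g(n)+\sum_{a\in B}D_ag(n).$$
The resulting bound on $U(B)$ also holds for $B=\emptyset$. Draw $B$ according to $q^C$ and apply Lemma 1(a) to obtain
$$\sum_{a\in C}z_a\le g(n)+\sum_{a\in C}q_aD_ag(n).$$
For $a\in Q\setminus C$ we have $z_a=(z_a/w_a)D_ag(n)$. Since $r_a\ge q_a+z_a/w_a$, we conclude that
$$\sum_{a\in Q}z_a\le g(n)+\sum_{a\in Q}r_aD_ag(n).$$

Now take $n=\mathrm{Poi}(tr)$ and put $f(t)=\mathbb E\,g(n)$. Then $f(0)=0$ and $f+f'\ge\sum_Qz_a$. Therefore $f(t)\ge(1-\mathrm e^{-t})\sum_Qz_a$, and integrating over $[0,1]$ proves the lemma. □

#### *3.2.2 Properties of the ballots*

**Lemma 4** *(a) All verdicts on a ballot agree, and an accepted ballot has passed the test in some scan.*

*(b) A ballot that is visited infinitely often, and passes the test in every visit while it is undecided, is accepted.*

*(c) Suppose exactly $k$ agents take infinitely many steps. Then, over all their boards, at most $k$ ballots remain undecided forever.*

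**Proof** (a) Suppose a visit reads $V\ge\Delta$. At most $\Delta-1$ votes are then based on earlier scans and not yet posted. By induction, the sum stays positive and every vote based on a later scan is $+1$. The case $V\le-\Delta$ is symmetric, so verdicts agree. An acceptance requires a positive vote, and the first positive vote requires an approval.

(b) No negative vote is ever cast on such a ballot.

(c) Let $x$ be a ballot on one of these boards that is never decided. Consider times after the last step of every other agent, and after the first approval of $x$ if there is one.

Suppose that at such a time none of the $k$ agents is between the scan and the post of a visit to $x$. The next vote has the direction prescribed by the current board, and it reinforces that direction. The same holds for all later votes. Since $x$ is visited in every pass, it receives a verdict, which is a contradiction.

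Thus, at all sufficiently late times, one of the $k$ agents is in the middle of a visit to $x$. An agent visits one ballot at a time, so there cannot be $k+1$ such ballots. □

We record three consequences.

(i) A request closed without being executed is never executed. Its earlier ballots are rejected, and later ones cannot pass the test because it is withdrawn.

(ii) A token has at most one unclosed request, and requests are issued only at heights in $[\delta_a,\xi)$. Thus the height recorded in a request is correct, and all heights stay in $[0,2\xi]$.

(iii) Every mass stays at most $5$. To see this, note that $3\lambda\xi<1/30$. By (4) and Lemma 2, a positive request issued with $\hat m_a\ge4$ has negative gain and is never executed. At any time, consider the most recently issued positive request that has been executed, if there is one. It had $\hat m_a<4$, and at most three other requests were then unclosed. Hence $m_a\le4+4\delta_a$.

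**Lemma 5** *At every moment of every execution,*
$$\sum_\tau\Psi_\tau+\sum_aw_a\Big[\lambda\sum_{\text{tokens of }a}h^2-c(m_a)+\frac1{10}\Big]\ \ge\ \sum_aN_aw_a\delta_a^2 .\tag{7}$$
*Here $a$ ranges over the agents that have created tokens, and $N_a$ counts the executed requests of $a$.*

**Proof** Fix a finite prefix of the execution. For each executed request, choose the earliest scan in which one of its accepted ballots passed the test. Call this the *time* of the request, and call that ballot its *chosen ballot*. On each board, replay the entries at their posting times and the executed requests at their times. The replay starts at $\Psi_\tau=0$ and ends in the current state.

An entry adds a vector $b\ge0$ to both $y$ and $r$. It changes $\Psi_\tau$ by
$$2[\Phi_\tau(y+b)-\Phi_\tau(y)]-[\Phi_\tau(y+r+2b)-\Phi_\tau(y+r)],$$
which is nonnegative because the derivatives of $\Phi_\tau$ are nonincreasing.

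Next consider a request $e$ with chosen ballot $x$, and let $\sigma$ be the state scanned at its time. Every request already executed in that scan precedes $e$ in the replay. Let $E$ be the set of the other requests that precede $e$.

The chosen ballots of $E$ are undecided in the scan. By (i), all requests of $E\cup\{e\}$ are unclosed, so there are at most $4\Delta$ of them. By (ii) they concern distinct tokens. By (3), any fractional combination of their moves keeps $y$ nonnegative and changes it by at most $1/(5\Delta)$ in the $\ell_1$ norm. The bound on the derivatives of $H$ in Lemma 2 now shows that the change of $\Psi_\tau$ caused by $e$ in the replay differs from the change used in $\gamma_\sigma(e)$ by at most
$$\sum_{e'\in E}I_\sigma(e,e').$$

Each term of this sum is paid for by one of the tests (5). If $e'\in Z(x)$, the term appears in the test of $x$. Otherwise the chosen ballot $x'$ of $e'$ yields to $e$. In that case $x'$ passed its test in the same state $\sigma$ with $e\in Z(x')$, so the same term appears there. Each unordered pair of requests arises at most once in the replay, so no term is used twice.

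Summing over all boards gives
$$\sum_\tau\Psi_\tau+\sum_{e\text{ executed}}w_a\big[\lambda\big((h+s\delta_a)^2-h^2\big)-s\pi\delta_a-5\delta_a^2\big]\ge0,\tag{8}$$
where $a,h,s,\pi$ are those of $e$. The terms with $\lambda$ telescope for each token.

For the prices, replay the executed requests of agent $a$ in the order they were issued. The mass $m$ just before a request differs from its recorded $\hat m_a$ by at most $3\delta_a$. Since $c'$ is $1$-Lipschitz,
$$c(m+s\delta_a)-c(m)\le s\pi\delta_a+4\delta_a^2 .$$
The initial mass is at most $3$, so its cost is at most $1/10$. Substituting these bounds into (8) proves (7). □

#### *3.2.3 Proof of the bound*

Consider a completed execution of $P$. By (2) and Lemma 1(b), $w(P)\ge\frac38\mathrm{OPT}(P)$. By (1), the agents that stop in step 1 have total weight at most $\frac18\mathrm{OPT}(P)$. The set $Q$ of the remaining agents therefore satisfies
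$$w(Q)\ge\tfrac14\mathrm{OPT}(P).\tag{9}$$

Let $S\subset Q$ be the set of agents that succeed. We first show that they carry a constant fraction of the weight. Lemmas 2 and 3 give
$$\sum_\tau\Psi_\tau\le\sum_{a\in Q}w_am_a-\mathrm e^{-1}w(Q).$$
For each agent, $\lambda\sum h^2\le2\lambda\xi m_a\le m_a/30$. Hence (7) implies
$$\Big(\frac1{\mathrm e}-\frac1{10}\Big)w(Q)\le\sum_{a\in Q}w_a\Big[m_a-\frac12\max\{m_a-3,0\}^2\Big].$$
The bracket never exceeds $7/2$. For $a\notin S$ it is at most $m_a\le1/10+4\delta_a\le1/8$. Since $\mathrm e^{-1}-1/10-1/8>0.14$, we obtain
$$w(S)\ge w(Q)/25.\tag{10}$$

It remains to show that the successful agents do not overlap too much. Let $S_\tau$ be those that select $\tau$. Order them by the times, as defined in Lemma 5, of the requests that made them succeed.

Let $(y,r)$ be the state scanned at the time of this request of $a\in S_\tau$. The request has sign $+1$ and nonnegative gain, so
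$$2\delta_a\,\partial_a\Phi_\tau(y)\ge\Psi_\tau(y+\delta_a\mathbf 1_a,r)-\Psi_\tau(y,r)\ge w_a\delta_a\Big(\frac1{30}-3\lambda\xi\Big)\ge\frac{w_a\delta_a}{60}.$$
From the moment such a request is posted, its token has height at least $\xi/2$ forever. Thus $y_b\ge\xi/2$ for $b=a$ and for every earlier $b\in S_\tau$.

Raise the coordinates of $S_\tau$ from $0$ to $\xi/2$, one at a time in this order. Because the derivatives of $\Phi_\tau$ are nonincreasing,
$$U_\tau(S_\tau)\ge\Phi_\tau\big(\tfrac\xi2\mathbf 1_{S_\tau}\big)\ge\frac\xi2\cdot\frac{w(S_\tau)}{120}.$$
Summing over $\tau$ and using (9) and (10), the final utility is at least
$$\frac{\xi}{24000}\,\mathrm{OPT}(P)\ge10^{-9}\,\mathrm{OPT}(P).$$

#### *3.2.4 Proof of termination*

Suppose that a set $\mathcal K$ of $k\ge1$ agents take infinitely many steps, and that all other agents take finitely many.

By (ii), (iii) and Lemma 2, the left side of (7) is bounded. Hence only finitely many requests are executed. From some time on, only agents of $\mathcal K$ take steps, every board has a constant state, and the records of these agents are correct. Each of them has mass above $1/10$ and all its heights below $\xi$.

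From now on we consider only the boards of $\mathcal K$. Call a ballot *permanent* if it is never decided, and let $j_\tau$ be the number of permanent ballots on $\tau$. Lemma 4(c) gives $\sum_\tau j_\tau\le k$.

**Lemma 6** *On each such board, with $j=j_\tau$, the set $Z_j$ is eventually constant, and eventually no open request satisfies (6) with $i=j$.*

**Proof** Only finitely many serial numbers precede any given one. Thus $x_1,\dots,x_j$ are eventually the permanent ballots.

For a given pair (token, sign), all sufficiently late requests have the same height and price. An older request either is closed or remains the token's only request forever. The gain associated with each pair is therefore eventually constant.

We show by induction on $i\le j$ that $e_i$ is eventually a fixed request or eventually undefined. By the induction hypothesis, $Z_i$ is eventually constant, and so is the set of pairs satisfying (6). If none of these pairs has an open request at arbitrarily late times, then $e_i$ is eventually undefined.

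Otherwise, take the first pair that does. At late times its request equals $e_i$ whenever it is open. Its owner therefore never again decides to withdraw it, and it is never executed. So it eventually stays open and equals $e_i$ forever. This completes the induction.

Suppose now that $e_j$ is eventually defined. Only finitely many ballots arise from scans made before $e_0,\dots,e_j$ became constant. Wait until all of these are posted and the nonpermanent ones are decided. From then on, every undecided ballot is permanent, or belongs to one of $e_0,\dots,e_j$, or yields to $e_j$.

Some agent subsequently posts a ballot $x$ for $e_j$ with $Y_x=\{e_0,\dots,e_{j-1}\}$. In every later scan $Z(x)\subset Z_j$, so (6) implies (5). By Lemma 4(b), $x$ is accepted and $e_j$ is executed. This contradicts the fact that no further requests are executed. □

Let $Z^\tau$ be the final value of $Z_{j_\tau}$. Then
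$$\sum_\tau|Z^\tau|\le2k.\tag{11}$$
The sets $Z_i$ increase with $i$, so by Lemma 6 the agenda of $\tau$ is eventually contained in $Z^\tau$.

Consider a request of an agent in $\mathcal K$ that lies outside $Z^\tau$. If it is executed, it is closed. Otherwise it is eventually withdrawn. It then has only finitely many ballots, none of them permanent, so it is again closed. By (11), at most $2k$ slots of agents in $\mathcal K$ hold one request forever.

Each agent has four slots. Hence at least $k/2$ agents of $\mathcal K$ have a slot that is refilled infinitely often. By the least-recently-used rule, such an agent issues requests of both signs infinitely often on all but at most three of its positive tokens. Call these tokens *recurrent*. Their total height is at least
$$\frac k2\Big(\frac1{10}-3\xi\Big)>0.049\,k.\tag{12}$$

Take a recurrent token of $a$ on $\tau$, and add the eventual gains of its two requests. The prices cancel, and the second difference of $\Psi_\tau$ is at least $-w_a\delta_a^2$. The sum is therefore at least $(2\lambda-11)w_a\delta_a^2$. So one of the two requests, say $e$, has gain greater than $194w_a\delta_a^2=194u\delta_a$.

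This request is open when it is posted, so Lemma 6 gives
$$194\,u<\sum_{e'\in Z^\tau}\frac{I_\sigma(e,e')}{\delta_a}.\tag{13}$$

Multiply (13) by the height of the token, and sum over all recurrent tokens. By Lemma 2 and (iii), a request $e'\in Z^\tau$ of agent $b$ contributes to the right side at most
$$\delta_b\sum_{a\in\mathcal A_\tau}y_{a\tau}\Big(|H_{ab}|+\frac{w_b}{5\Delta}\Big)\le4\delta_bw_b=4u .$$
With (11) and (12), this gives $194\cdot0.049\,ku<8ku$, which is false. Thus no agent takes infinitely many steps, and Theorem 2 is proved. □

## 4 Case Study: A Limit for Weapon-Target Assignment

We now show that deterministic algorithms lose efficiency on very simple instances. There is one shared task of value $V_\tau=1$ and a large number of *main agents*. Each main agent may select the shared task or one of two tasks of its own, each of value $V_\tau=s$. Every task also has one *follower*, an agent for which it is the only admissible task. The utilities are
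$$U_\tau(A)=V_\tau\big(\kappa\min\{|A|,1\}+(1-\kappa)|A|\big).$$
They satisfy Assumption 2 and have curvature $\kappa$. For $\kappa=1$ this is the weapon-target model of [22] with weapons that never miss.

**Theorem 3** *Let $\kappa\in(0,1]$, let $s>0$, and let $p$ be a prime. With sufficiently many main agents, every deterministic wait-free algorithm has efficiency ratio at most*
$$\max\Big\{\frac{1+p(1-\kappa)}{1+ps},\ \frac{ps(2-\kappa)}{1+(2p-1)s}\Big\}\tag{14}$$
*on this instance. This holds even if every agent knows the whole instance and each scan returns all boards. Consequently, over instances of curvature $\kappa$, the best deterministic wait-free efficiency ratio is*

*(a) at most $(3-\sqrt5)/2$ for $\kappa=1$;*

*(b) strictly below $1/(1+\kappa)$ for $\kappa\ge4/5$;*

*(c) strictly below $1-\kappa/2$ for every $\kappa>0$.*

The proof rests on the following symmetry-breaking lemma.

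**Lemma 7** *With sufficiently many main agents, every deterministic wait-free algorithm has a completed execution of exactly $p$ main agents in which either all or none of them select the shared task.*

**Proof** The tree of executions is finitely branching and has no infinite path, so it is finite. By inserting idle steps, we may assume that every agent performs exactly $R$ rounds, each consisting of a post followed by a scan.

A *block execution* of a set $Q$ is a sequence of nonempty subsets of $Q$ in which every agent occurs $R$ times. In each block, all members post and then all members scan. Give the sequence $B_1,\dots,B_n$ the sign $\prod_i(-1)^{|B_i|-1}$. For an event $\mathcal E$, let $\mu_Q(\mathcal E)$ be the sum of the signs of the block executions of $Q$ in which $\mathcal E$ occurs.

We claim that
$$\mu_Q(\mathcal E)=\mu_{Q\setminus\{a\}}(\mathcal E)\quad\text{if }\mathcal E\text{ depends only on the selections of }Q\setminus\{a\}.\tag{15}$$
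To prove this, set aside the longest suffix of blocks equal to $\{a\}$. The executions in which $a$ occurs nowhere else correspond, with the same signs, to the block executions of $Q\setminus\{a\}$.

In any other execution, let $B$ be the last block containing $a$ before that suffix. If $B=\{a\}$, merge it with the next block. If $B\ne\{a\}$, split it into $\{a\}$ followed by $B\setminus\{a\}$. This operation is a sign-reversing involution. It changes only what $a$ sees from that round on, and all later posts of $a$ occur after the other agents have finished. Their selections are therefore unchanged, and these executions cancel. This proves (15).

For a set $Q$ of main agents, let $\nu(Q)$ be the value of $\mu_Q$ on the event that all of $Q$ select the shared task, with $\nu(\emptyset)=1$. By Ramsey's theorem, there is a set $P$ of $p$ main agents such that $\nu(Q)\bmod p$ depends only on $|Q|$ for $Q\subset P$. By inclusion–exclusion and (15),
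$$\mu_P(\text{none selects the shared task})=\sum_{Q\subset P}(-1)^{|Q|}\nu(Q)\equiv1+(-1)^p\nu(P)\pmod p,$$
because $p$ divides $\binom pi$ for $0<i<p$. Thus the left side and $\nu(P)$ cannot both be zero, and one of the two events occurs in some execution. □

**Proof of Theorem 3** Take the execution given by Lemma 7, and then run the followers of the selected tasks.

Suppose first that all $p$ main agents selected the shared task. The resulting utility is $1+p(1-\kappa)$. Leaving the shared task to its follower and moving the main agents to their own tasks would give $1+ps$.

Suppose instead that none selected it. The resulting utility is $ps(2-\kappa)$. Moving one main agent to the shared task, and each of the others to its unused task, would give $1+(2p-1)s$. This proves (14).

For (a), take $ps=(1+\sqrt5)/2$ and let $p\to\infty$. Both terms of (14) tend to $(3-\sqrt5)/2$.

For (b), take $p=3$ and $s=0.65$. For $\kappa\ge4/5$, the two terms multiplied by $1+\kappa$ are at most $2.88/2.95$ and $4.212/4.25$.

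For (c), take $p=2$. The second term is below $1-\kappa/2$ whenever $s<1$, and the first tends to $1-2\kappa/3$ as $s\to1$. □

## 5 Conclusion

Under Assumptions 1–3, agents that never wait, never hold an election and use no randomness can still secure a constant fraction of the optimal submodular utility by local communication. At high curvature they cannot match the greedy guarantee of [22], although one private random draw per agent recovers it up to any $\varepsilon$.

For unrestricted curvature, the optimal deterministic ratio lies between $10^{-9}$ and $(3-\sqrt5)/2$. Closing this gap is the main open problem. We also do not know whether a deterministic algorithm can achieve a constant ratio in a number of steps polynomial in the size of the network.
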